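# Complete and Terminating Execution for a Scoped Fragment of Constraint Handling Rules with Local Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent constraints give Constraint Handling Rules a complete execution model without trivial non-termination, but were defined only for programs without local variables. We study function-free programs with local variables, in which built-in constraints concern global terms only. We call such a program *scoped* if every constraint that a rule removes contains all body variables that may denote a non-global term. For scoped programs that are weakly frontier-guarded or weakly acyclic, we show that local variables can be eliminated: for each goal, we compute a propositional program with the same coverable global stores. This yields an algorithm that always halts and describes the reachable states, up to covering, by finitely many states with persistent constraints. Coverability is therefore decidable in a fragment containing both Petri nets and the corresponding existential rules. Without built-in constraints, it is $\mathbf F_{\omega^\omega}$-complete. Admitting any single unscoped rule with distinct predicate symbols makes the finite description uncomputable.

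**Keywords:** Constraint Handling Rules, Persistent Constraints, Local Variables, Existential Rules, Coverability

## 1 Introduction

Constraint Handling Rules (CHR) is a rule-based language for rewriting multisets of constraints (Frühwirth 2009). In its abstract semantics $\omega_e$ (Raiser et al. 2009), an applicable propagation rule can fire forever. Implementations prevent this with a token store (Abdennadher 1997), at the price of losing derivations.

Betz, Raiser and Frühwirth (2010) showed that this loss is avoidable. Their semantics $\omega_!$ represents arbitrarily many copies of a constraint by one *persistent constraint*, and it is sound and complete with respect to $\omega_e$. It is defined for range-restricted programs, and they left local variables to future work.

Local variables change the problem. Repeated firings no longer produce identical copies. Each firing creates new variables, whose constraints can be read, removed and related to those of other firings. Two established theories each cover one side of this situation. Without local variables, function-free CHR programs are essentially Petri nets. Without removal, they are existential rules, for which guardedness and acyclicity ensure decidability. Neither theory covers programs with both features.

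In this work, we ask for complete and terminating execution in a strong sense. We want an algorithm that halts on every goal and returns a *cover*: a finite set of states with persistent constraints that is sound and complete with respect to $\omega_e$, up to covering.

We consider function-free programs in which built-in constraints are kept apart from local variables (Sect. 2.1). We call such a program *tame* if its removals are scoped and it is weakly frontier-guarded or weakly acyclic. Our results are as follows.

1. For a tame program and a goal, local variables can be eliminated and a cover can be computed (Theorems 1 and 2). The cover accounts for all constraints over global terms, together with any prescribed number of other constraints. In particular, coverability is decidable.
2. Scoping cannot be relaxed by any further rule shape. Fix any unscoped rule without built-ins whose predicate symbols are distinct. Covers are uncomputable for programs consisting of this rule and scoped rules, even under both guardedness and acyclicity (Theorem 3).
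3. Coverability for tame programs without built-ins is $\mathbf F_{\omega^\omega}$-complete (Theorem 4), although it is elementary for each of the two theories being combined.

**Example 1.1.** Consider the goal $day$ and the following tame program:

$$
\begin{array}{ll}
r_1\ @\ day \Leftrightarrow night & r_4\ @\ night \setminus a(x) \Leftrightarrow b(x)\\
r_2\ @\ day \Longrightarrow a(x) & r_5\ @\ b(x), e(x,y), a(y) \Longrightarrow yes\\
r_3\ @\ a(x) \Longrightarrow e(x,y), a(y)\qquad & r_6\ @\ a(x), b(x) \Longrightarrow no
\end{array}
$$

It has infinite derivations with or without a token store. It can derive $yes$. It cannot derive $no$, because every variable carries exactly one of $a$ and $b$ at any time. Making $a(x)$ persistent would derive $no$ and is thus unsound. Our method instead finds that $yes$ becomes persistent once $day$ has been observed and, later, $night$.

Sect. 2 defines the fragment and the notion of cover. Sect. 3 introduces summaries, which generalize persistent constraints, and proves them sound and complete. Sect. 4 turns them into a program transformation. Sect. 5 treats the limits of the method, its complexity and related work, and Sect. 6 concludes.

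## 2 Preliminaries

### 2.1 The Syntax of CHR

A CHR program is a finite set of rules

$$H_1 \setminus H_2 \Leftrightarrow G \mid B_c, B_b .$$

The *kept head* $H_1$, the *removed head* $H_2$ and $B_c$ are multisets of user-defined constraints, with $H_1\uplus H_2\neq\emptyset$. The guard $G$ and $B_b$ are conjunctions of built-in constraints. A rule with $H_2=\emptyset$ is a *propagation rule*, written with $\Longrightarrow$. Variables that do not occur in the head are *local*, and a program without them is *range-restricted*. We assume a decidable constraint theory with equality whose models have at least two elements.

Programs and goals are *function-free*: all arguments are variables or constants. The *global terms* are the variables of the goal and the constants of program and goal. A *position* is an argument place of a user-defined predicate. The next notion is due to Calì et al. (2013).

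**Definition 2.1 (Affected Variables).** The affected variables and positions are the least sets satisfying two conditions. A variable of a rule is affected if all its head occurrences are at affected positions. A position is affected if an affected variable occurs at it in a rule body.

Local variables are thus affected, and unaffected variables can only be bound to global terms. **Throughout, we assume that built-in constraints contain no affected variables, and that $B_c$ contains none whenever $B_b\neq\top$.**

**Definition 2.2 (Tame Programs).** A program is

1. *scoped* if, in each rule, every removed constraint contains all affected variables of the body;
2. *weakly frontier-guarded* (Baget et al. 2011) if, in each rule, some head constraint contains all affected variables common to head and body;
3. *weakly acyclic* (Fagin et al. 2005) if the following graph on positions has no cycle through a special edge. For each variable $x$ common to the head and body of a rule, every head position of $x$ has an edge to every body position of $x$, and a *special* edge to every position of a local variable of that rule.

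A program is *tame* if it satisfies 1 and at least one of 2 and 3.

Every function-free range-restricted program is tame, since it has no affected variables. Every program of propagation rules is scoped. In a scoped program, only propagation rules have local variables.

### 2.2 Operational Semantics

In $\omega_e$, a rule applies to a consistent state if its head matches a sub-multiset of the store, modulo the equalities entailed by the built-in store, and its guard is entailed. The match of $H_2$ is removed and the body is added, with fresh variables for the local ones.

A program and goal are *pure* if they contain neither constants nor built-ins, and the goal consists of nullary constraints. A state is then just a store, and a step has the form

$$H_1\uplus H_2\uplus D\ \to\ H_1\uplus B\uplus D$$

for a rule instance $H_1\setminus H_2\Leftrightarrow B$. Such derivations are *stable*: we may add constraints to all stores and substitute variables for those of the first store, provided that fresh variables are renamed apart.

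For a derivation $\sigma_0\to\dots\to\sigma_n$ from a pure goal, we use the following notation:

- $B_j$ is the body added by step $j$, and $E_j$ is its set of variables.
- $F_j\subseteq E_j$ is the set of fresh variables of step $j$. These sets are pairwise disjoint, and $Z$ is their union.
- The *depth* of $z\in F_j$ is one more than the largest depth in $E_j\setminus F_j$, or $1$ if that set is empty.

A constraint is *over* a set if all its variables belong to the set. It *meets* the set if at least one does.

**Lemma 1 (Pure Form).** *From a program and goal we can compute a pure program and goal whose derivations correspond step by step to those of $\omega_e$, up to the first failure. Conditions 1 and 2 of Definition 2.2 carry over, and then hold for all variables. If the original program is weakly acyclic with $p$ positions, all depths are at most $p+1$.*

*Proof.* Built-in stores only mention global terms, so up to equivalence they range over a computable finite set. We represent each such store $\beta$ by a nullary constraint $st_\beta$.

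In each rule, instantiate all unaffected variables, and any subset of the affected head variables, by global terms. Produce one rule for each consistent $\beta$ entailing the guard and each way of replacing global terms in the head by terms equal under $\beta$. If $\beta$ entails $B_b$, this rule keeps $st_\beta$. Otherwise it replaces $st_\beta$ by $st_{\beta\wedge B_b}$. Finally, absorb global terms into the predicate symbols.

The remaining variables are affected, and they stand for variables introduced by rules. Those never enter the built-in store, so they are matched syntactically. This gives the correspondence. Conditions 1 and 2 are inherited, since a rule that removes $st_\beta$ has no variable left in its body.

By induction on a derivation, a variable of depth $d$ occurs only at original positions that end a path with $d-1$ special edges. Under weak acyclicity, these edges have distinct targets, so $d-1\le p$. ∎

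From now on we identify a program and goal with their pure form. Nullary constraints thus represent the built-in store and the constraints over global terms.

A *query* is a finite multiset of constraints. It is *coverable* if some reachable store contains an instance of it. Coverability questions about the original program, including reachability of failure, reduce to finitely many such queries.

We need $\omega_!$ only for propositional programs. A state $\langle L;P\rangle$ consists of a multiset $L$ of linear constraints and a set $P$ of persistent ones. Persistent constraints match any number of head constraints and are never removed. A rule application that removes a linear constraint adds its body to $L$ (**ApplyLinear**). Any other application adds it to $P$ (**ApplyPersistent**). A transition must change the state.

By Theorems 1 and 2 of Betz et al. (2010), a multiset is coverable in $\omega_e$ iff it is contained in $L\uplus n\cdot P$ for some $n$ and some $\omega_!$-reachable $\langle L;P\rangle$. A cover provides the same guarantee with finitely many states.

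**Definition 2.3 (Cover).** An *$h$-cover* is a finite set of pairs $\langle L;P\rangle$, where $L$ is a finite multiset and $P$ a finite set of queries, such that:

1. *(Soundness)* every $L\uplus n\cdot P$ is coverable;
2. *(Completeness)* every coverable query with at most $h$ non-nullary constraints has an instance within some $L\uplus n\cdot P$.

In $L\uplus n\cdot P$, each copy of a query has its own variables.

### 2.3 Petri Nets and Subwords

We write $u\preceq w$ if the word $u$ results from $w$ by deleting letters. A sequence $w_1,w_2,\dots$ is *bad* if $w_i\not\preceq w_j$ for all $i<j$. We use three classical results.

- Every bad sequence over a finite alphabet is finite (Higman 1952).
- Petri net coverability is decidable, and shortest covering runs have at most doubly exponential length (Rackoff 1978).
- For a Petri net, one can compute finitely many pairs $\langle L;P\rangle$ such that the coverable markings are exactly those contained in some $L\uplus n\cdot P$ (Karp and Miller 1969).

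## 3 Persistent Constraints with Sequential Premises

Our construction rests on four ideas.

1. A computation that only reads its environment can be repeated any number of times, each time with new variables. Its results are therefore persistent.
2. The constraints it reads need not be present simultaneously. Its premise is a *word* of observations.
3. With boundedly many variables, such a computation is a run of a Petri net. Auxiliary computations on further variables are replaced by their premises and results.
4. A premise is redundant if a subword of it gives the same result. Excluding redundant premises plays the role of irreflexivity in $\omega_!$.

### 3.1 Definition

Fix a pure program $\mathcal P$, a number $h$ at least as large as every head, and a set $V$ of $k$ variables.

**Definition 3.1 (Patterns).** A *pattern* is a multiset of constraints in which some variables are existentially bound and the others belong to $V$. Patterns are identified up to renaming of bound variables. An *instance* substitutes arbitrary variables for the bound ones. We write $[A]$ for the multiset $A$ with all variables outside $V$ bound.

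An *observation* is a pattern with between $1$ and $h$ constraints. A *package* is an observation in which every constraint has a bound variable. An *item* is a package or a single constraint over $V$.

There are finitely many observations and items.

**Definition 3.2 (Summaries).** A *summary* $\lambda=O_1\cdots O_n\rhd Q$ consists of a non-empty word of observations and an item. It has new symbols $m^\lambda_1,\dots,m^\lambda_{n-1}$, called *markers*. With $m^\lambda_0=\emptyset$ and $m^\lambda_n=Q$, its *rules* are

$$O_i\setminus m^\lambda_{i-1}\Leftrightarrow m^\lambda_i\qquad(1\le i\le n).$$

The following net describes computations that share the variables $X$ with their environment and may create those in $V\setminus X$.

**Definition 3.3 (Nets).** Let $\Lambda$ be a finite set of summaries and $X\subseteq V$. The places of the labeled Petri net $\mathcal N(\Lambda,X)$ are the items, the markers of $\Lambda$, and $new(y)$ for $y\in V\setminus X$. The initial marking consists of one token on each $new(y)$.

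Transitions arise from rule instances $H_1\setminus H_2\Leftrightarrow B$ of two kinds:

- an instance of a rule of $\mathcal P$ whose body is over $V$ and whose local variables are mapped injectively onto a set $F\subseteq V\setminus X$;
- a rule of a summary in $\Lambda$ whose observation is replaced by an instance, where we put $F=\emptyset$.

Consider a decomposition $H_1=O\uplus K\uplus A_1$ and $H_2=R\uplus A_2$, with $A=A_1\uplus A_2$, such that

1. $K$ and $R$ consist of constraints over $V$ and markers;
2. every element of $A$ is a constraint with a variable outside $V$;
3. $O$ does not meet $V\setminus X$ and shares with $A$ no variable outside $V$.

Each such decomposition gives the transition

$$K\uplus R\uplus[A]\uplus new(F)\ \xrightarrow{\ [O]\ }\ K\uplus B .$$

Here $[A]$ is one token, omitted if $A$ is empty. An empty $O$ gives the empty label.

A marking *yields* an item $Q$ if it contains $K\uplus[A]$ for some instance $K\uplus A$ of $Q$ satisfying 1 and 2. The net *proves* $w\rhd Q$ if the free variables of $Q$ lie in $X$ and some run with label $w$ ends in a marking that yields $Q$.

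The net is finite and computable, since the names of variables outside $V$ are irrelevant. The word $w$ is never empty, because the first transition of a run must observe its whole head.

**Definition 3.4 (Saturation).** Starting from $\Lambda=\emptyset$, add $w\rhd Q$ to $\Lambda$ whenever some $\mathcal N(\Lambda,X)$ proves it and $\Lambda$ contains no $u\rhd Q$ with $u\preceq w$. The set is *saturated* when nothing can be added.

**Lemma 2 (Termination).** *Saturation is effective and terminates.*

*Proof.* Fix $X$ and $Q$. The words having no subword $u$ with $u\rhd Q\in\Lambda$ form a regular language. There are finitely many minimal markings that yield $Q$. Hence a summary can be added iff one of finitely many coverability questions has a positive answer in the product of the net with a finite automaton. A covering run then provides $w$.

For each of the finitely many $Q$, the added words form a bad sequence, which is finite by Higman's lemma. ∎

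**Example 3.1.** For Example 1.1, let $x,y\in V$. The net $\mathcal N(\emptyset,\emptyset)$ can create $x$ by $r_2$, observing $day$, and then create $y$ by $r_3$. It can next apply $r_4$ to $x$, observing $night$, and finally apply $r_5$. It thus proves $day\cdot night\rhd yes$.

### 3.2 Soundness

For patterns $S,O,S'$, possibly empty, write $S\leadsto_O S'$ if both of the following hold:

- Every free variable of $S'$ is free in $S$ or $O$.
- For all instances $\bar S$ of $S$ and $\bar O$ of $O$, the store $\bar O\uplus\bar S$ derives in $\mathcal P$ a store containing $\bar O\uplus\bar S'$, for some instance $\bar S'$ of $S'$.

By stability, $S\leadsto_O S'\leadsto_\emptyset S''$ implies $S\leadsto_O S''$.

A summary $\lambda=O_1\cdots O_n\rhd Q$ is *valid* if there are patterns $S^\lambda_0=\emptyset,S^\lambda_1,\dots,S^\lambda_n=Q$ with $S^\lambda_{i-1}\leadsto_{O_i}S^\lambda_i$ for all $i$.

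If all summaries in $\Lambda$ are valid, a marking $\mu$ denotes a store $\hat\mu$. To obtain it, drop the $new$ tokens, replace each marker $m^\lambda_i$ by $S^\lambda_i$, and give the bound variables of each token their own names outside $V$. Let $S(\mu)$ be $\hat\mu$ with all variables outside $X$ bound.

**Lemma 3 (Soundness).**

1. *Let all summaries in $\Lambda$ be valid. Let a transition of $\mathcal N(\Lambda,X)$ with label $[O]$ lead from $\mu$ to $\mu'$, where no variable of $F$ occurs in $\hat\mu$. Then $S(\mu)\leadsto_{[O]}S(\mu')$, and every variable of $V$ in $\hat\mu'$ occurs in $\hat\mu$, $O$ or $F$.*
2. *Every summary added by saturation is valid.*

*Proof.* (1) By condition 3 of Definition 3.3, we can name the variables outside $V$ so that $\hat\mu$ contains $K\uplus A\uplus\hat R$ and shares only variables of $X$ with $O$.

For a rule of $\mathcal P$, the store $O\uplus\hat\mu$ contains the head, and $F$ is fresh for it, so we apply the rule. For the $i$-th rule of a summary $\lambda$, the multiset $O\uplus K\uplus A$ is an instance of $O_i$ and $\hat R$ is an instance of $S^\lambda_{i-1}$, so we use validity.

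In both cases, $O\uplus\hat\mu$ derives a store containing $O$ together with an instance of $[\hat\mu']$, and the claim about variables holds. Any instances of $[O]$ and $S(\mu)$ arise from $O\uplus\hat\mu$ by one substitution fixing $X$. Stability therefore gives $S(\mu)\leadsto_{[O]}S(\mu')$.

(2) We use induction on the order of addition. Consider a run proving $w\rhd Q$. By the claim about variables, $y\in V\setminus X$ does not occur in $\hat\mu$ while $new(y)$ is present. So (1) applies to every transition of the run. The last marking $\mu$ yields $Q$, whose free variables lie in $X$, hence $S(\mu)\leadsto_\emptyset Q$. Composing each non-empty label with the empty labels following it gives the required patterns. ∎

### 3.3 Completeness

Soundness holds for every program and every $k$. For completeness, we show that a derivation of a tame program can be analyzed with boundedly many variables at a time. Fix a derivation $\sigma_0\to\dots\to\sigma_n$ from the goal. Let $v\ge1$ bound the number of variables in any rule and in any $h$ constraints.

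**Definition 3.5 (Regions).** A *region* is a pair $(X,N)$ of disjoint subsets of $Z$ such that, whenever $E_j$ meets $N$, we have $F_j\subseteq N$ and $E_j\subseteq X\cup N$.

Consequently, every constraint of the derivation that meets $N$ is over $X\cup N$.

**Definition 3.6 (Width).** The derivation has *width at most $k$* if there is a family $\mathcal R$ of regions $(W,M)$ with $|W|\le k$ that contains $(\emptyset,Z)$ and has the following property. Let $(W_0,M_0)\in\mathcal R$, and let $U\subseteq W_0\cup M_0$ meet $M_0$, with $|U|\le v$. Then there are a region $(X,N)$ and a set $T\subseteq N$ such that

- **(W1)** $U\cap W_0\subseteq X\subseteq W_0$ and $U\cap M_0\subseteq N$;
- **(W2)** $(X\cup T,\,N\setminus T)\in\mathcal R$;
- **(W3)** $U\subseteq X\cup T$ or $|N\setminus T|<|M_0|$.

**Lemma 4 (Bounded Width).** *If all depths are at most $d$, the width is at most $v^{d+1}$. If the program is weakly frontier-guarded, the width is at most $v^2$.*

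*Proof.* Write $X_j=E_j\setminus F_j$.

*Bounded depth.* Call $W\subseteq Z$ *closed* if it contains $E_j$ whenever it meets $F_j$. Closed sets are preserved by union and intersection, and $(W,Z\setminus W)$ is a region for closed $W$. Let $\mathcal R$ consist of these regions with $|W|\le v^{d+1}$.

The closure of $z\in F_j$ is the union of $F_j$ and the closures of the elements of $X_j$. By induction on depth, it has at most $v^d$ elements. So the closure $\bar U$ of $U$ has at most $v^{d+1}$. Take $X=\bar U\cap W_0$, $N=Z\setminus X$ and $T=\bar U\setminus W_0$. Then $X\cup T=\bar U$, and (W1)–(W3) hold.

*Frontier-guarded programs.* For $F_j\ne\emptyset$, let $C_j$ be the least set that contains $F_j$ and contains $F_i$ whenever it meets $X_i$. We claim that $(X_j,C_j)$ is a region. The two sets are disjoint, since $X_j$ is created before step $j$ and no element of $C_j$ is.

We check the condition for step $i$ by induction on $i$. It is clear for $i=j$. If $i\ne j$ and $E_i$ meets $C_j$, then $X_i$ meets $C_j$, so $F_i\subseteq C_j$. Some head constraint of step $i$ contains $X_i$. It was added at a step $i'<i$, so $E_{i'}$ meets $C_j$. By induction, $X_i\subseteq E_{i'}\subseteq X_j\cup C_j$. This proves the claim.

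Let $\mathcal R$ consist of all regions $(W,M)$ with $|W|\le v^2$, and let $(W_0,M_0)$ and $U$ be given. Note that $C_i\subseteq M_0$ whenever $F_i$ meets $M_0$. For each $z\in U\cap M_0$, we can thus choose the least $j$ with $z\in C_j\subseteq M_0$. Then $X_j$ does not meet $M_0$. Otherwise some $F_i$ with $i<j$ would meet $X_j\cap M_0$, giving $C_j\subseteq C_i\subseteq M_0$. Hence $X_j\subseteq W_0$.

With $J$ the set of chosen steps, put

$$X=(U\cap W_0)\cup\bigcup_{j\in J}X_j,\qquad N=\bigcup_{j\in J}C_j,\qquad T=\bigcup_{j\in J}F_j .$$

Then $(X,N)$ is a region satisfying (W1), and $|X\cup T|\le|U\cap W_0|+v\,|U\cap M_0|\le v^2$. If $E_i$ meets $N\setminus T$, then $i\notin J$, so $F_i\subseteq N\setminus T$. This gives (W2). Finally, $\emptyset\ne T\subseteq N\subseteq M_0$ gives (W3). ∎

The rest of a derivation needs two things from a region: constraints that the region produces for its boundary, and groups of its constraints that take part in a match.

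**Definition 3.7 (Requests).** A region $(W,M)$ has two kinds of *requests at time $t\ge1$*, each with an associated set $U$:

- An *export request* is a single constraint $A$ of $B_t$ that is over $W$, where $E_t$ meets $M$. Here $U=E_t$.
- A *package request* is a multiset $A\subseteq\sigma_t$ of between $1$ and $h$ constraints, each meeting $M$. Here $U$ is the set of variables of $A$.

A *naming for $W$* renames $Z$ injectively, sending $W$ into $V$ and all other variables outside $V$. Under a naming, a word $O_1\cdots O_l$ *occurs before $t$* if there are $t_1\le\dots\le t_l<t$ such that $\sigma_{t_i}$ contains an instance of $O_i$. A request $A$ at time $t$ is *served* if, under every naming for $W$, the set $\Lambda$ contains some $w\rhd[A]$ with $w$ occurring before $t$.

For the next lemma, let $(X,N)$ and $(W,M)=(X\cup T,N\setminus T)$ be regions with $T\subseteq N$, and fix a naming for $W$. We use the following terms:

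- A constraint of the derivation is *inner* if it meets $M$, *own* if it meets $T$ but not $M$, and *outer* otherwise.
- Step $t$ is *direct* if $E_t$ meets $T$ but not $M$.
- A token $m^\lambda_i$, with $i\ge1$, is *ready at $t$* if the first $i$ observations of $\lambda$ occur before $t$.

In particular, the item of a served request at time $t$ is ready at $t$.

**Lemma 5 (Simulation).** *Let $\mathcal P$ be scoped. Suppose that the export requests of $(W,M)$ at times $\le t$ and its package requests at times $<t$ are served. Let $Y$ be a finite multiset of tokens ready at $t$.*

*Then $\mathcal N(\Lambda,X)$ has a run whose label occurs before $t$ and whose last marking contains the multiset union of $Y$, the own part of $\sigma_t$, and the tokens $new(y)$ for all $y\in T$ created after step $t$. If step $t$ is direct, the run ends with a transition that outputs $B_t$.*

*The same holds in the* root case*, where $X=T=\emptyset$, $N=Z$, the run starts from $\sigma_0$, nullary constraints count as own, and steps with $E_t=\emptyset$ count as direct. There, every transition used has an empty label and $F=\emptyset$.*

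*Proof.* Split any sub-multiset of a store into its outer part $O$, its own part and its inner part $A$. Own constraints are over $W$. Inner constraints are over $W\cup M$, while outer ones avoid $T\cup M$, so $O$ and $A$ share only variables of $X$. Hence this split satisfies conditions 1–3 of Definition 3.3.

We use induction on $t$. For $t=0$, no token is ready and the empty run suffices. For $t>0$, we plan a sequence of transitions whose heads are matched in $\sigma_{t-1}$. We collect the additional tokens they need in a multiset $Y'$.

First, if $E_t$ meets $M$, every own constraint of $B_t$ is a served export request and thus ready at $t$. We add these constraints to $Y$, with their multiplicities.

Second, consider each token $m^\lambda_i$ of $Y$, with witnessing times $t_1\le\dots\le t_i\le t-1$. Let $l$ be the number of these times below $t-1$. If $l>0$, then $m^\lambda_l$ is ready at $t-1$, and we put it into $Y'$. Each of $O_{l+1},\dots,O_i$ has an instance in $\sigma_{t-1}$. Splitting these instances gives transitions that turn $m^\lambda_l$ into $m^\lambda_i$ and keep the own constraints they read.

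Third, suppose that step $t$ is direct. Then $E_t\subseteq W$ and $F_t\subseteq T$. Since $\mathcal P$ is scoped, every removed constraint contains $E_t$ and is therefore not outer. In the root case, no constraint is outer at all. Splitting the head thus gives a transition with output $B_t$, which we plan last.

The inner part of each planned transition is empty or a package request at time $t-1$. Its package is ready at $t-1$, and we put one copy into $Y'$.

Now apply the induction hypothesis to $Y'$ and fire the planned transitions. Their labels have instances in $\sigma_{t-1}$. They produce $Y$ and the own constraints of $B_t$. Note that $B_t$ has no own constraints unless $E_t$ meets $M$ or step $t$ is direct. The only own constraints consumed are ones that step $t$ removes, and the only $new$ tokens consumed are those for $F_t$. ∎

**Lemma 6 (Completeness).** *Let $\mathcal P$ be scoped, let $\Lambda$ be saturated, and let $\mathcal R$ witness width at most $k$. Then all requests of all regions in $\mathcal R$ are served.*

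*Proof.* Let $A$ be a request of $(W_0,M_0)\in\mathcal R$ at time $t$. We use lexicographic induction on the time, the kind of request (export before package), and $|M_0|$.

Fix a naming $\iota_0$ for $W_0$, and let $Q$ be $[A]$ under this naming. Apply Definition 3.6 to the set $U$ of the request. We obtain $(X,N)$, $T$ and $(W,M)=(X\cup T,N\setminus T)\in\mathcal R$. By (W3),

$$\text{if } U \text{ meets } M,\text{ then } |M|<|M_0|. \tag{$*$}$$

Choose a naming $\iota$ for $W$ that agrees with $\iota_0$ on $X$, and work under $\iota$. By (W1), the free variables of $Q$ lie in $X$, so $A$ is an instance of $Q$.

The hypothesis of Lemma 5 holds by induction. The only case needing comment is that of export requests of $(W,M)$ at time $t$ when $A$ is itself an export request. These exist only if $U=E_t$ meets $M$, and then $(*)$ applies.

We now choose $Y$ so that the run given by Lemma 5 yields $Q$.

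- Let $A$ be a package request. By (W1), each of its constraints meets $N$, so $A$ consists of an own part and an inner part $A'$. If $A'$ is empty, take $Y=\emptyset$. Otherwise $A'$ is a package request of $(W,M)$, served by $(*)$ and induction. Take $Y=\{[A']\}$.
- Let $A$ be an export request. If $E_t$ meets $M$, then $A$ is a served export request of $(W,M)$, and we take $Y=A$. Otherwise $E_t$ meets $T$ by (W1). Step $t$ is then direct and outputs $A$, so we take $Y=\emptyset$.

Thus $\mathcal N(\Lambda,X)$ proves some $w\rhd Q$ with $w$ occurring before $t$ under $\iota$. The free variables of $w$ lie in $X$, so $w$ also occurs before $t$ under $\iota_0$. By saturation, $\Lambda$ contains some $u\rhd Q$ with $u\preceq w$, and $u$ occurs before $t$ as well. ∎

## 4 Implementation via Source-To-Source Transformation

Given a tame program, a goal and a number $h$, we construct a propositional program $\llbracket\mathcal P\rrbracket$ as follows.

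1. Compute the pure form $\mathcal P$. If necessary, increase $h$ to the largest head size.
2. Choose $k$ according to Lemmas 1 and 4, and compute a saturated set $\Lambda$.
3. Regard the items and markers as nullary constraints. For every transition of $\mathcal N(\Lambda,\emptyset)$ with an empty label and $F=\emptyset$, include the rule
$$K\setminus R\uplus[A]\ \Leftrightarrow\ B .$$

The goal is that of the pure form. Theorem 1 states that the encoding preserves what can be covered.

**Theorem 1 (Elimination of Local Variables).** *For every tame program, goal and $h$, the program $\llbracket\mathcal P\rrbracket$ is computable and has the following properties.*

1. *If it reaches a store $\mu$, then no item in $\mu$ has a free variable, and $\hat\mu$ is coverable in $\mathcal P$.*
2. *If $\mathcal P$ reaches a store containing $K\uplus A$, where $K$ is nullary and $A$ consists of at most $h$ non-nullary constraints, then $\llbracket\mathcal P\rrbracket$ covers $K\uplus[A]$, with all variables of $A$ bound.*

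*In particular, both programs cover the same multisets of nullary constraints of $\mathcal P$.*

*Proof.* Computability follows from Lemmas 1 and 2.

(1) Apply Lemma 3 along the derivation, with $X=F=\emptyset$ and empty labels. It shows that no variable of $V$ occurs in $\hat\mu$ and that $S(\sigma_0)\leadsto_\emptyset S(\mu)$.

(2) Let $\sigma_t$ be that store. By Lemmas 4 and 6, all requests of $(\emptyset,Z)$ are served. If $A$ is non-empty, it is such a request at time $t$. Apply the root case of Lemma 5 with $Y=\{[A]\}$, or with $Y=\emptyset$ if $A$ is empty. ∎

Since $\llbracket\mathcal P\rrbracket$ is range-restricted, $\omega_!$ executes it soundly and completely. Theorem 2 states that local variables no longer cause non-termination. Only the removal of linear global constraints can still diverge, and a cover accounts for that as well.

**Theorem 2 (Complete and Terminating Execution).** *Let a tame program, a goal and $h$ be given.*

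1. *Every $\omega_!$ derivation of $\llbracket\mathcal P\rrbracket$ has finitely many **ApplyPersistent** transitions. Each of its **ApplyLinear** transitions stems from a rule of $\mathcal P$ with a variable-free body and removes a linear nullary constraint of $\mathcal P$.*
2. *An $h$-cover is computable. In particular, coverability is decidable for tame programs.*

*Proof.* (1) Each **ApplyPersistent** transition enlarges the persistent store, which is a subset of a fixed finite set.

Markers and packages are produced only by summary rules, and these rules remove only markers and packages. By induction, markers and packages never become linear, and summary rules fire only by **ApplyPersistent**. Any other rule that fires stems from an instance with $F=\emptyset$ whose body is over $V$. By Theorem 1(1) and the soundness of $\omega_!$, that body has no variables.

(2) Apply the Karp–Miller construction to the Petri net $\llbracket\mathcal P\rrbracket$ and delete all markers from the resulting pairs. The remaining items have no free variables, so they are queries. Soundness and completeness of the cover are parts 1 and 2 of Theorem 1.

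To decide a query, choose $h$ at least as large as the query. It is coverable iff it has an instance in $L\uplus h\cdot P$ for one of the pairs. ∎

**Example 4.1.** Neither $day\rhd yes$ nor $night\rhd yes$ is valid, so the saturated set contains the summary of Example 3.1. The encoding therefore includes

$$day\Leftrightarrow night,\qquad day\Longrightarrow m,\qquad night\setminus m\Leftrightarrow yes .$$

In $\omega_!$, these rules give the derivation

$$\langle day;\emptyset\rangle\to\langle day;m\rangle\to\langle night;m\rangle\to\langle night;m,yes\rangle .$$

Only $r_1$ can fire by **ApplyLinear**, and it does so at most once. Hence every $\omega_!$ derivation of the encoding terminates. By Theorem 1, none produces $no$.

## 5 Discussion

### 5.1 Termination Behavior

We show that neither part of the definition of tameness can be omitted.

Scoping alone does not suffice. Any set of existential rules can be read as propagation rules, and these are scoped. Adding $p(\bar x)\Longrightarrow p(\bar x)$ for every predicate makes multiplicities irrelevant. Coverability then becomes query entailment under existential rules, which is undecidable (Beeri and Vardi 1981).

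For scoping itself, we prove more: every way of violating it destroys the computability of covers.

**Theorem 3 (Necessity of Scoping).** *Let $r$ be a function-free rule without built-ins whose constraints have pairwise distinct predicate symbols. Suppose that some body variable of $r$ is missing from some removed constraint.*

*Then no algorithm computes $0$-covers for all goals and all programs consisting of $r$ and scoped rules. This holds even for programs without built-ins that are both weakly frontier-guarded and weakly acyclic.*

*Proof.* A *reset machine* has finitely many control states and counters $1,\dots,n$, initially zero. An instruction $\delta$ leads from $q$ to $q'$ and increments, decrements or resets a counter $i$. Decrementing zero is impossible.

Boundedness of reset Petri nets is undecidable (Dufourd et al. 1998). Executing each net transition as a sequence of instructions preserves boundedness, so it is also undecidable for reset machines.

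Let the body variable $y$ of $r$ occur in the body constraint $b$ but not in the removed constraint $c$. Let $H$ be the head of $r$ without $c$. Let $\theta$ map all head variables other than $y$ to a constant $\kappa_0$. Using new predicate symbols, we add

$$req\Leftrightarrow c\theta,\qquad run\Longrightarrow unused(y),H\theta,\qquad b\theta,unused(y)\Leftrightarrow busy(y).$$

If $y$ is local in $r$, we omit $unused(y)$ from the last rule.

Every application of $r$ consumes one $c\theta$ and produces one instance of $b$. So, in the presence of $run$, each $req$ can be converted into one constraint $busy(y)$, and into at most one. Its argument has never occurred in a $busy$ constraint before.

For each instruction $\delta$, we add

$$
\begin{array}{ll}
q\Leftrightarrow cmd_\delta & cmd_\delta,ack\Leftrightarrow rel_\delta\\
rel_\delta\setminus busy(y)\Leftrightarrow idle_i(y),ack\qquad & rel_\delta,ack\Leftrightarrow q'
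\end{array}
$$

and, according to its type, one of

$$
\begin{array}{ll}
cmd_\delta\setminus idle_i(y)\Leftrightarrow busy(y),tok(y),ack\qquad & \text{(increment)}\\
cmd_\delta\setminus idle_i(y),tok(y)\Leftrightarrow busy(y),ack & \text{(decrement)}\\
cmd_\delta\setminus idle_i(y)\Leftrightarrow req,ack & \text{(reset)}
\end{array}
$$

Finally, for all $q$ and $i$, we add $q\Leftrightarrow fin$ and $fin,idle_i(y)\setminus tok(y)\Leftrightarrow out$. The goal is $q_0,run,idle_1(\kappa_1),\dots,idle_n(\kappa_n)$, with distinct constants.

Whenever a control state is present, there is exactly one constraint $idle_i(t_i)$ for each $i$, and the $t_i$ are distinct. The number of constraints $tok(t_i)$ represents counter $i$. The next control state is reached only after exactly one operation on $idle_i$ and one return to it. A reset replaces $t_i$ by a variable without tokens. Thus the configurations represented in this way are exactly the reachable ones.

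It follows that arbitrarily many copies of $out$ are coverable iff the machine is unbounded. Given a $0$-cover, this holds iff $out$ occurs in the second component of one of its pairs. So $0$-covers are not computable.

It remains to check the syntactic conditions. All added rules are scoped and have at most one variable common to head and body. The head predicates of $r$ are produced only by the rules for $req$ and $run$. Hence all head variables of $r$ other than $y$ are unaffected, and the program is weakly frontier-guarded. Special edges can start only at head positions of $r$. These have no incoming edges, so the program is weakly acyclic. ∎

By the Karp–Miller construction, these programs also admit no computable transformation as in Theorem 1.

### 5.2 Complexity

The class $\mathbf F_{\omega^\omega}$ consists of the problems solvable in time $F_{\omega^\omega}(p(n))$, where $F_{\omega^\omega}$ is the hyper-Ackermann function and $p$ is multiply recursive. It is unchanged if a primitive recursive function is applied to the time bound (Schmitz 2016). We use two known results.

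- For each elementary $g$ there is a multiply recursive $p$ such that every bad sequence over at most $s$ letters with $|w_i|\le g^i(s)$ has at most $F_{\omega^\omega}(p(s))$ members (Schmitz and Schnoebelen 2011; Schmitz 2016).
- A *lossy channel system* is a finite automaton that sends letters to and receives letters from one queue, which is initially empty and may lose letters at any time. Its control-state reachability problem is $\mathbf F_{\omega^\omega}$-complete (Chambart and Schnoebelen 2008; Schmitz 2016).

**Theorem 4 (Complexity).** *Coverability for tame programs without built-ins is $\mathbf F_{\omega^\omega}$-complete. Hardness holds for scoped, weakly frontier-guarded programs of arity at most two.*

*Proof. Upper bound.* Take $h$ at least as large as the query. The size of the pure form, the number $k$, and the total number and size of items and observations are bounded by some $s$ that is elementary in the input size.

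Let each saturation round choose a shortest suitable run. The nets and automata of Lemma 2 have size elementary in that of the current data. By Rackoff's bound, there is a fixed elementary $g$ such that round $i$ takes time at most $g^i(s)$ and leaves data of at most that size.

Regard items and observations as disjoint sets of letters. If round $i$ adds $w_i\rhd Q_i$, the words $Q_iw_i$ form a bad sequence. There are thus at most $F_{\omega^\omega}(p(s))$ rounds. The total time, including the final coverability tests on $\llbracket\mathcal P\rrbracket$, is primitive recursive in this number and $s$.

*Lower bound.* Given a lossy channel system, we represent a configuration by a variable. The variable *shows* the channel contents over time, with a blank $\#$ between letters. The goal is $start$, and the first rule is

$$start\Longrightarrow at_{q_0}(x),show_\#(x).$$

For a transition from $q$ to $q'$ that sends $a$, we add

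$$(1)\quad at_q(x)\Longrightarrow par(x,y),at_{q'}(y),show_\#(y),copy(y),send_a(y).$$

For a transition $\delta$ from $q$ to $q'$ that receives $a$, we add

$$
\begin{array}{ll}
(2)& at_q(x)\Longrightarrow par(x,y),wait_\delta(y)\\
(3)& par(x,y),show_a(x)\setminus wait_\delta(y)\Leftrightarrow got_\delta(y)\\
(4)& par(x,y),show_\#(x)\setminus got_\delta(y)\Leftrightarrow at_{q'}(y),show_\#(y),copy(y).
\end{array}
$$

For every letter $a\ne\#$, we add

$$
\begin{array}{ll}
(5)& par(x,y),show_a(x),copy(y)\setminus show_\#(y)\Leftrightarrow show_a(y)\\
(6)& par(x,y),show_\#(x)\setminus show_a(y)\Leftrightarrow show_\#(y)\\
(7)& send_a(y),copy(y),show_\#(y)\Leftrightarrow show_a(y).
\end{array}
$$

The program is scoped and weakly frontier-guarded. Every variable has at most one parent and at most one $show$ constraint at a time. Let $u(x)$ be the word of non-blank letters that $x$ shows during a derivation.

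We first claim that $(q,u(x))$ is reachable in the channel system whenever $at_q(x)$ is derived. We use induction on the order of creation. A variable without a parent represents $(q_0,\varepsilon)$. Let $y$ have parent $x$. Between any two uses of (3) or (5) on $y$, rule (4) or (6) sees a blank at $x$. So these uses read successive, distinct occurrences in $u(x)$. Rule (7) ends copying. Hence $u(y)\preceq u(x)\,a$ for a send, and $a\,u(y)\preceq u(x)$ for a completed receive. Both are transitions combined with losses.

Conversely, we claim that for each reachable $(q,u)$, some derivation produces $at_q(x)$ with $u\preceq u(x)$ and ends with $x$ showing a blank. We use induction on the run. The first rule gives the initial configuration, and losses require no change. For transitions, we insert steps for a child $y$ into the derivation for $x$.

- For a send, apply (1) as soon as $at_q(x)$ appears. Copy every change at $x$ by (5) and (6). At the end, apply (7) and (6).
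- For a receive, apply (2) as soon as $at_q(x)$ appears. Apply (3) at the occurrence of $a$ that represents the first letter of $u$, and (4) at the following blank. Then copy the rest.

The inserted steps remove only constraints on $y$, so the original steps remain possible.

Thus a control state $q$ is reachable iff $at_q(x)$ is coverable. ∎

Adding $at_q(x)\Longrightarrow yes$ makes the query nullary. Since coverability for propositional programs is elementary, no transformation as in Theorem 1 can run in primitive recursive time.

### 5.3 Related Work

Within CHR, Haemmerlé (2011) adapts persistent constraints to obtain a fixpoint semantics. There, predicate symbols are either linear or persistent, and kept heads contain only persistent ones. In tame programs, kept heads may read removable constraints, which is why premises must be words. Gabbrielli et al. (2010) decide termination questions for function-free CHR that is range-restricted or single-headed. Tame programs may have both local variables and multiple heads.

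The guardedness and acyclicity conditions come from the theory of existential rules. So does the aim of eliminating existential variables, as in the translations to Datalog of Gottlob et al. (2014). That setting has no removal.

Decidability for rewriting with fresh names usually rests on a well-quasi-order on stores. Examples are nets whose tokens carry one name (Rosa-Velardo and de Frutos-Escrig 2011) and depth-bounded systems (Wies et al. 2010). Tame programs can generate arbitrarily long paths and arbitrarily large cliques. Their coverable stores can thus include all cycles, an infinite antichain under embedding. Simulating a reset by abandoning a name is known from nets with names. Theorem 3 shows that any single unscoped rule suffices for it.

The closest techniques come from parameterized verification. Muscholl et al. (2017) analyze trees of replicable processes that communicate through finite shared variables. They replace child processes by descriptions of their external behavior and iterate to a fixpoint, and our saturation follows this scheme. Guillou et al. (2024) prove $\mathbf F_{\omega^\omega}$-completeness for broadcast networks with registers. They order specifications by subwords and simulate a lossy channel along a chain of agents, and we use both ideas.

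In contrast to these models, tame programs relate tuples of variables and match whole patterns atomically. In the acyclic case, they also allow unrestricted recursive joins among variables of independent origin. The scoping condition, the decomposition into regions and the resulting theorems are the contribution of this work.

## 6 Conclusion and Future Work

We have extended complete and terminating execution to function-free CHR programs with local variables that are scoped and either weakly frontier-guarded or weakly acyclic, with built-ins confined to global terms. For each goal, such a program can be transformed into a propositional one, from which a finite cover is computable. Any further removal shape makes covers uncomputable, and the hyper-Ackermannian cost is unavoidable in the guarded case.

Our results concern covering, so they do not determine exact reachability or final states. The transformation also depends on the goal. Further open questions are the exact complexity of the weakly acyclic case and the treatment of built-in constraints on local variables.
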